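# Affine Recourse for Robust PERT Scheduling: the Exact Worst-Case Loss under Budgeted Uncertainty

Claude

*Autonomous unpublished manuscript*

**Keywords.** Robust linear programming, right-hand side uncertainty, affine decision rules, robust PERT scheduling

## Abstract

In Minoux's two-stage robust PERT model, uncertainty affects only the right-hand side. Requiring the starting dates to be affine in the deviations turns it into a rowwise model, but may delay the guaranteed completion date. We determine the worst possible loss for circuitless networks in which at most $\Gamma$ tasks exceed their nominal durations.

For every integer $\Gamma\ge1$, the largest ratio between the affine and two-stage completion dates is an explicit number $1+c_\Gamma$. It equals $1$, $4/3$ and $29/21$ for $\Gamma=1,2,3$, and stays below its limit $1.4639\ldots$ Moreover, once the deviations are multiplied by $1-c_\Gamma$, a single affine rule meets the original two-stage dates of all tasks. This factor is also best possible. Both guarantees are achieved by rules which only count late predecessors.

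The bound $1.4639\ldots$ extends to any single weighted budget. Among scaled balls of symmetric norms, the ratio is bounded independently of the network exactly when the ball is within a constant factor of a convexified Hamming ball or of a box.

## 1 Introduction

Uncertainty in a linear program may be *rowwise*, as in Bertsimas and Sim (2004), or *columnwise*, as in Soyster (1973). Minoux (2007) studied two-stage models with an uncertain right-hand side, and showed that LP duality does not convert them into equivalent rowwise models. His main application is PERT scheduling when at most $\Gamma$ tasks are late. He solves it by dynamic programming, and stresses that it differs from the Bertsimas–Sim model despite the similar uncertainty sets.

There is another route to a rowwise model. Following Ben-Tal, Goryashko, Guslitzer and Nemirovski (2004), one can require the recourse variables to be affine in the uncertain parameters. Each row can then be protected separately. We ask how much this conversion can lose on Minoux's problem.

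Affine rules were applied to project networks by Cohen, Golany and Shtub (2007). Wiesemann, Kuhn and Rustem (2012) observed that they can be suboptimal there, and Subramanyam, Gounaris and Wiesemann (2020) improved on them numerically. In general two-stage models, affine rules are optimal over a simplex (Bertsimas and Goyal, 2012). Leclère (2026) characterizes when they are optimal for every affine right-hand side.

The closest quantitative result is due to El Housni and Goyal (2021). For a weighted budget and a *nonnegative* recourse matrix with $n$ columns, they prove a ratio $O(\log n/\log\log n)$. They also show that the ratio can be unbounded when the recourse matrix is a network matrix with entries in $\{-1,0,1\}$. Precedence constraints have coefficients of both signs, so their guarantee does not apply. To our knowledge, no constant bound was known for PERT networks.

We find the exact ratio for every $\Gamma$. Section 2 states the result and Section 3 introduces the rules we use. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats other uncertainty sets.

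## 2 Affine recourse as a rowwise model

A PERT network is a circuitless directed graph on tasks $1,\dots,n$, with arc set $U$. Task $1$ is the only task without predecessor and task $n$ the only one without successor. Task $i$ has duration $d_i+\Delta_iu_i$, where $d,\Delta\ge0$ and $d_n=\Delta_n=0$. The scenario $u$ belongs to a compact set $B\subset\mathbb R^n_+$. A schedule for $u$ satisfies

$$y_1\ge0,\qquad y_j-y_i\ge d_i+\Delta_iu_i\quad\text{for all }(i,j)\in U. \tag{1}$$

The two-stage completion date $V_B(d,\Delta)$ is the maximum, over $u\in B$, of the least $y_n$ satisfying (1). Equivalently, it is the largest length of a path from $1$ to $n$ in any scenario.

An *affine rule* is an affine map $u\mapsto y(u)$. It is *feasible* if (1) holds for all $u\in B$. Let $A_B(d,\Delta)$ be the infimum of $\max_{u\in B}y_n(u)$ over feasible affine rules. Clearly $A_B\ge V_B$, and neither value changes if $B$ is replaced by its convex hull.

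Until Section 6 we omit the subscript and take $B$ to be the Hamming ball

$$H_\Gamma=\Big\{u\in\{0,1\}^n:\sum_iu_i\le\Gamma\Big\},\qquad \operatorname{conv}H_\Gamma=\Big\{u\in[0,1]^n:\sum_iu_i\le\Gamma\Big\},$$

where $\Gamma\ge1$ is an integer. For an affine rule, each row of (1) is then a constraint of Bertsimas–Sim type.

Let $v_j(k)$ be the worst-case earliest starting date of task $j$ when at most $k$ tasks are late. It is nondecreasing in $k$, and $V=v_n(\Gamma)$. Minoux's recursion is $v_1(k)=0$ and

$$v_j(k)=\max_{(i,j)\in U}\max\{v_i(k)+d_i,\ v_i(k-1)+d_i+\Delta_i\}, \tag{2}$$

where the second term is omitted for $k=0$.

Put $\lambda=1-1/\Gamma$ and define

$$c_1=0,\qquad c_\Gamma=\max_{s=1,2,\dots}\ \frac{2s}{\Gamma\,(2\lambda^{-s}-1)}\quad(\Gamma\ge2). \tag{3}$$

| $\Gamma$ | 1 | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $c_\Gamma$ | 0 | 1/3 | 8/21 | 81/202 | 64/155 | 0.4639… |

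Let $c_\infty=\max_{x\ge0}2x/(2e^x-1)$. Since $\lambda^{-s}>e^{s/\Gamma}$, we have $c_\Gamma<c_\infty$. Taking $s=\lfloor x\Gamma\rfloor$ shows that $c_\Gamma\to c_\infty$. By differentiation, $c_\infty=0.46392\ldots$ is the root in $(0,1)$ of $c=e^{c/2-1}$.

**Theorem 1:** Let $\Gamma\ge1$ be an integer and $B=H_\Gamma$.

**(a)** Every PERT network has an affine rule which is feasible for the data $(d,(1-c_\Gamma)\Delta)$ and satisfies
$$v_i(0)\le y_i(u)\le v_i(\Gamma)\qquad\text{for all tasks } i \text{ and all } u\in H_\Gamma .$$
Here $v$ is computed from the original data $(d,\Delta)$.

**(b)** Every PERT network satisfies $A(d,\Delta)\le(1+c_\Gamma)V(d,\Delta)$.

**(c)** For every $\Gamma\ge2$ there is a network with $O(\Gamma^2)$ tasks for which $A(d,\Delta)=(1+c_\Gamma)V(d,\Delta)>0$. In this network, $A(d,\gamma\Delta)>V(d,\Delta)$ for every $\gamma>1-c_\Gamma$.

A small example shows the loss. Call *junction* a task with $d_i=\Delta_i=0$. A *bundle* from junction $p$ to junction $q$ is a set of tasks placed in parallel between $p$ and $q$, each with $d_i=0$ and $\Delta_i=1$.

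Take $\Gamma=2$ and five junctions $p_0,\dots,p_4$, with a bundle of four tasks from each to the next. Add two tasks of certain duration $1$, one from $p_1$ to $p_4$ and one from $p_0$ to $p_3$. The project can always be finished by date $2$. Section 5 shows that the best affine rule only guarantees $8/3$.

## 3 Counting rules

Let $K_i(u)$ be the sum of $u_j$ over all direct and indirect predecessors $j$ of $i$. A *counting rule* has the form

$$y_i(u)=a_i+(b_i-a_i)\,K_i(u)/\Gamma,\qquad a_i\le b_i .$$

It is affine, and uses only tasks which must be finished before $i$ starts.

**Proposition 1:** Suppose that $a_1\ge0$, that $a_i\le b_i$ for all $i$, and that for all $(i,j)\in U$:

$$\begin{aligned}
a_j&\ge a_i+d_i, &\qquad \lambda a_j+b_j/\Gamma&\ge a_i+d_i+\Delta_i,\\
b_j&\ge b_i+d_i, & b_j&\ge \lambda b_i+a_i/\Gamma+d_i+\Delta_i .
\end{aligned}\tag{4}$$

Then the counting rule is feasible, and $a_i\le y_i(u)\le b_i$ on $H_\Gamma$.

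**Proof:** Put $\ell_i(k)=a_i+(b_i-a_i)k/\Gamma$. The left column of (4) gives $\ell_j(k)\ge\ell_i(k)+d_i$ at $k=0$ and $k=\Gamma$, hence on $[0,\Gamma]$. The right column gives $\ell_j(k+1)\ge\ell_i(k)+d_i+\Delta_i$ at $k=0$ and $k=\Gamma-1$, hence on $[0,\Gamma-1]$.

For $u\in H_\Gamma$ and $(i,j)\in U$, we have $K_i(u)+u_i\le K_j(u)\le\Gamma$. As $\ell_j$ is nondecreasing, the two inequalities cover the cases $u_i=0$ and $u_i=1$ of (1). The bounds follow from $0\le K_i\le\Gamma$. ∎

Across a large bundle, the right column of (4) is also necessary for *every* affine rule. The proof averages scenarios, as in the lower bounds of Bertsimas and Goyal (2012) and the duality of Leclère (2026).

**Proposition 2:** Let $y$ be a feasible affine rule, and let $a_i$ and $b_i$ be the minimum and maximum of $y_i$ on $H_\Gamma$. If there is a bundle of $2\Gamma$ tasks from $p$ to $q$, then

$$\lambda a_q+b_q/\Gamma\ge a_p+1,\qquad b_q\ge\lambda b_p+a_p/\Gamma+1. \tag{5}$$

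**Proof:** Given $u\in H_\Gamma$, choose a set $J$ of $\Gamma$ tasks of the bundle on which $u$ vanishes. Its indicator vector $\mathbf 1_J$ belongs to $H_\Gamma$.

For $j\in J$, the point $\lambda u+e_j$ has coordinates in $[0,1]$ with sum at most $\Gamma$. It therefore lies in $\operatorname{conv}H_\Gamma$, and $y_q\ge y_p+1$ at this point. The average of these $\Gamma$ points is $\lambda u+\mathbf 1_J/\Gamma$. Since $\lambda+1/\Gamma=1$ and $y$ is affine,

$$\lambda y_q(u)+y_q(\mathbf 1_J)/\Gamma\ \ge\ \lambda y_p(u)+y_p(\mathbf 1_J)/\Gamma+1 .$$

Choosing $u$ to minimize $y_q$ gives the first inequality of (5). Choosing it to maximize $y_p$ gives the second. ∎

## 4 From the dynamic programming table to a counting rule

For $\Gamma=1$, the numbers $a_i=v_i(0)$ and $b_i=v_i(1)$ satisfy (4) by (2). This proves parts (a) and (b) in that case, so assume $\Gamma\ge2$.

We must replace each function $v_i$ by a straight line while preserving (2) as far as possible. The difficulty is that $v_i$ need be neither convex nor concave. We shall obtain $a_i$ from the concave functions below $v_i$, and $b_i$ from the convex functions above it.

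Throughout this section, functions on $\{0,\dots,\Gamma\}$ are extended to $[0,\Gamma]$ by linear interpolation.

### 4.1 A system of weights

Let $T\ge1$ attain the maximum in (3), and put

$$c=c_\Gamma,\qquad C=\Gamma c,\qquad \eta=C/2,\qquad \tau=\Gamma-\eta .$$

Definition (3) says that $\varphi(s)=s+C-C\lambda^{-s}$ is at most $\eta$ for all integers $s\ge0$, with equality at $s=T$. Thus

$$C\lambda^{-T}=T+\eta. \tag{6}$$

The inequalities $\varphi(T+1)\le\varphi(T)$ and $\varphi(T-1)\le\varphi(T)$ give $\Gamma-1\le C\lambda^{-T}\le\Gamma$. Hence $T\le\tau\le T+1$. As $\eta>0$, we also have $T\le\Gamma-1$.

For $0\le k<T$ let $F_k=c\lambda^{-k-1}$. These numbers increase, and $F_{T-1}=(T+\eta)/\Gamma\le1$. They are therefore the cumulative sums of a probability vector $\mu$ on $\{0,\dots,T\}$, namely

$$\mu_0=F_0,\qquad \mu_k=F_k/\Gamma\quad(0<k<T),\qquad \mu_T=(\tau-T)/\Gamma .$$

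Similar geometric weights occur in the randomized rent-or-buy strategy of Karlin, Manasse, McGeoch and Owicki (1994). The mean of $\mu$ is

$$\sum_{k<T}(1-F_k)=T-C(\lambda^{-T}-1)=\eta .$$

Write $L(g)=\sum_k\mu_kg(k)$. Put $\omega_0=\mu_0/\Gamma$ and $\omega_k=\mu_k$ for $1\le k\le T$, so that $0\le\omega_k\le\mu_k$. Summation by parts gives, for any function $g$,

$$g(\tau)-L(g)=\sum_{k<T}F_k\big(g(k+1)-g(k)\big)+(\tau-T)\big(g(T+1)-g(T)\big).$$

Dividing by $\Gamma$ and adding $L(g)$, we obtain

$$\lambda L(g)+g(\tau)/\Gamma=\sum_{k=0}^T\big[(\mu_k-\omega_k)\,g(k)+\omega_k\,g(k+1)\big]. \tag{7}$$

For $g(k)=k$, this identity yields

$$\sum_{k=0}^T\omega_k=(\tau-\eta)/\Gamma=1-c. \tag{8}$$

### 4.2 Construction of the rule

For a function $v$ on $\{0,\dots,\Gamma\}$, let $\bar v(k)=-v(\Gamma-k)$, and define

$$\alpha(v)=\max\{L(g):\ g\text{ concave},\ g\le v\},\qquad \beta(v)=-\alpha(\bar v).$$

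The maximum is that of a feasible and bounded LP. For concave $g\le v$, Jensen's inequality gives $L(g)\le g(\eta)\le v(\eta)$. Applying this to $v$ and to $\bar v$, we get

$$\alpha(v)\le v(\eta),\qquad \beta(v)\ge v(\tau). \tag{9}$$

**Proposition 3:** Let $t,\delta\ge0$. Suppose that $v^+(k)\ge v(k)+t$ for $0\le k\le\Gamma$, and $v^+(k+1)\ge v(k)+t+\delta$ for $0\le k<\Gamma$. Then

$$\alpha(v^+)\ge\alpha(v)+t,\qquad \lambda\alpha(v^+)+\beta(v^+)/\Gamma\ge\alpha(v)+t+(1-c)\delta .$$

**Proof:** Let $g$ attain $\alpha(v)$. The concave function $g+t$ lies below $v^+$, which proves the first inequality.

For the second, define

$$g^+(0)=t+g(0),\qquad g^+(k)=t+\max\{g(k),\ g(k-1)+\delta\}\quad(k\ge1).$$

By hypothesis, $g^+\le v^+$. The increments of $g^+$ are obtained by inserting $\delta$ into the nonincreasing list of increments of $g$ and deleting the last entry. So $g^+$ is concave, and $\alpha(v^+)\ge L(g^+)$. By (9), $\beta(v^+)\ge v^+(\tau)\ge g^+(\tau)$. Using (7) and then (8),

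$$\begin{aligned}
\lambda\alpha(v^+)+\beta(v^+)/\Gamma
&\ge\sum_k\big[(\mu_k-\omega_k)g^+(k)+\omega_kg^+(k+1)\big]\\
&\ge\sum_k\big[(\mu_k-\omega_k)(g(k)+t)+\omega_k(g(k)+t+\delta)\big]\\
&=\alpha(v)+t+(1-c)\delta .\qquad\blacksquare
\end{aligned}$$

**Proof of Theorem 1(a):** Set $a_i=\alpha(v_i)$ and $b_i=\beta(v_i)$. Both $v_i$ and $\bar v_i$ are nondecreasing, so each lies above the constant function equal to its value at $0$. Together with (9) and $\eta\le\tau$, this gives

$$v_i(0)\le a_i\le v_i(\eta)\le v_i(\tau)\le b_i\le v_i(\Gamma).$$

Let $(i,j)\in U$. By (2), Proposition 3 applies to $(v,v^+)=(v_i,v_j)$ with $t=d_i$ and $\delta=\Delta_i$. It gives the first row of (4), with $(1-c)\Delta_i$ in place of $\Delta_i$.

By (2) again, it also applies to $(v,v^+)=(\bar v_j,\bar v_i)$. Since $\alpha(\bar v_i)=-b_i$ and $\beta(\bar v_i)=-a_i$, it gives

$$-b_i\ge-b_j+d_i,\qquad -\lambda b_i-a_i/\Gamma\ge-b_j+d_i+(1-c)\Delta_i .$$

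This is the second row of (4), with the same replacement. Proposition 1 concludes. ∎

To deduce (b), we treat the large deviations as certain and cover the small ones linearly. Such threshold splittings go back to Bertsimas and Sim (2003), and are used for affine rules by El Housni and Goyal (2021).

**Proof of Theorem 1(b):** Let $V=V(d,\Delta)$ and $\theta=V/\Gamma$, and put

$$\Delta_i'=\min(\Delta_i,\theta),\qquad d_i'=d_i+\Delta_i-\Delta_i' .$$

The worst-case length of a path is its nominal length plus its $\Gamma$ largest deviations (all of them, if it has fewer). On any path from $1$ to $n$, fewer than $\Gamma$ tasks have $\Delta_i>\theta$, since otherwise this length would exceed $V$. These tasks are thus among the $\Gamma$ selected ones, both for $\Delta$ and for $\Delta'$. Hence $V(d',\Delta')=V$.

The proof of (a) provides a solution $(a,b)$ of (4) for the data $(d',(1-c)\Delta')$, with $b_n\le V$. Add $cV=\Gamma c\theta$ to every $b_i$. This leaves the left column of (4) unaffected, and creates a slack $c\theta$ in each inequality of the right column. Now $d_i'\ge d_i$ and

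$$d_i'+(1-c)\Delta_i'+c\theta\ \ge\ d_i'+\Delta_i'=d_i+\Delta_i .$$

So (4) holds for $(d,\Delta)$, with $b_n\le(1+c)V$. ∎

As an illustration, take the seven-task example of Minoux (2007), with $\Gamma=3$. Here $T=2$, $c=8/21$, $\tau=17/7$ and $\mu=(4/7,2/7,1/7)$. All the functions $v_i$ of this example are concave, so $a_i=L(v_i)$ and $b_i=v_i(\tau)$.

| Task $i$ | 2 | 3 and 6 | 4 | 5 | 7 |
|---|---|---|---|---|---|
| $v_i(0),\dots,v_i(3)$ | 2, 4, 4, 4 | 6, 10, 12, 12 | 9, 13, 16, 18 | 13, 17, 21, 24 | 17, 22, 26, 29 |
| $7a_i$ | 20 | 56 | 78 | 107 | 138 |
| $7b_i$ | 28 | 84 | 118 | 156 | 191 |

With deviations multiplied by $13/21$, this rule finishes by date $191/7<29$.

**Remark 1:** Minimizing $b_n$ under the conditions of Proposition 1 is an LP with $2n$ variables, whose size does not depend on $\Gamma$. Its value lies between $A$ and $(1+c_\Gamma)V$. The exact formulation based on (2) uses $n(\Gamma+1)$ dates (see Bold and Goerigk, 2021).

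Theorem 1(b) holds for each network and each data vector. It therefore remains valid when these are chosen by a first-stage decision with nonnegative cost, as in crashing or in the sequencing of tasks on resources. Part (a) also covers due dates on intermediate tasks.

## 5 Worst-case networks

We prove Theorem 1(c), keeping the notation $T$ and $C$ of Section 4.1.

Let $R=2T+\Gamma$. Take junctions $p_0,\dots,p_R$, with a bundle of $2\Gamma$ tasks from each to the next. For $s=1,\dots,T$, add two tasks of certain duration $\Gamma-s$, one from $p_s$ to $p_R$ and one from $p_0$ to $p_{R-s}$. The initial and terminal tasks are $p_0$ and $p_R$. For $\Gamma=2$ this is the example of Section 2.

A path from $p_0$ to $p_R$ either crosses all $R$ bundles, or crosses $s$ bundles and one certain task of duration $\Gamma-s$. In both cases its worst-case length is $\Gamma$. Thus $V=\Gamma$.

**Proposition 4:** In this network, every feasible affine rule has worst-case completion date at least $\Gamma+C$.

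**Proof:** Let $a_s$ and $b_s$ be the minimum and maximum on $H_\Gamma$ of the date of $p_s$. Write $b_R=\Gamma+E$.

*The first $T$ bundles.* The certain task leaving $p_s$ gives $b_s\le s+E$ for $1\le s\le T$. We claim that

$$a_s\ge s+E-E\lambda^{-s}\qquad(0\le s\le T). \tag{10}$$

For $s=0$ this says $a_0\ge0$. If it holds for some $s<T$, the first inequality of (5) gives

$$\lambda a_{s+1}\ge s+E-E\lambda^{-s}+1-\frac{s+1+E}{\Gamma}=\lambda(s+1+E)-E\lambda^{-s},$$

which is (10) for $s+1$.

*The last $T$ bundles.* Put $a_s'=b_R-b_{R-s}$ and $b_s'=b_R-a_{R-s}$. Then $a_0'=0$. The certain task entering $p_{R-s}$ gives $a_{R-s}\ge\Gamma-s$, that is, $b_s'\le s+E$. The second inequality of (5) becomes $\lambda a_{s+1}'+b_{s+1}'/\Gamma\ge a_s'+1$. The same induction shows that $a_s'$ satisfies (10).

*The middle $\Gamma$ bundles.* Making one task late in each of them gives $b_{R-T}\ge a_T+\Gamma$. Therefore

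$$\Gamma+E=a_T'+b_{R-T}\ \ge\ \Gamma+2\,(T+E-E\lambda^{-T}).$$

This rearranges to $E\ge2T/(2\lambda^{-T}-1)=C$. ∎

With part (b), this proves $A=(1+c_\Gamma)V$.

Now let $1-c_\Gamma<\gamma\le1$. All deviations in this network are $0$ or $1$. Adding $(1-\gamma)K_i(u)$ to each $y_i(u)$ thus turns a feasible rule for $(d,\gamma\Delta)$ into one for $(d,\Delta)$. Hence

$$A(d,\gamma\Delta)\ge A(d,\Delta)-(1-\gamma)\Gamma=(c_\Gamma+\gamma)\Gamma>V .$$

For $\gamma>1$ we have $A(d,\gamma\Delta)\ge A(d,\Delta)>V$. This completes the proof of Theorem 1.

**Remark 2:** The absence of circuits is essential. Let $\Gamma\ge2$, put $R$ bundles of two tasks in series, and require consecutive junctions to be at most one time unit apart. Earliest schedules respect these maximal time lags and finish by date $\Gamma$.

For a feasible affine rule, the gap across a bundle $\{j,j'\}$ must equal $1$ at $e_j$, at $e_{j'}$ and at $e_j+e_{j'}$. It then equals $1$ at $u=0$. The ratio is at least $R/\Gamma$, which is unbounded.

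## 6 Other uncertainty sets

### 6.1 Weighted budgets

For $w>0$ let $B_w=\{u\in[0,1]^n:\sum_iw_iu_i\le1\}$. These are the sets considered by El Housni and Goyal (2021), and they include nonintegral budgets.

**Proposition 5:** For every PERT network and every $w>0$, we have $A_{B_w}\le(1+c_\infty)V_{B_w}$. No smaller constant is valid for all networks and all $w$.

**Proof:** First let $w_i=r_i/\Gamma$, with $r_i$ and $\Gamma$ positive integers. Replace task $i$ by a chain of $r_i$ tasks with data $(d_i/r_i,\Delta_i/r_i)$. Let $A'$ and $V'$ be the two values of the new network for $H_\Gamma$.

Giving the value $u_i$ to every task of chain $i$ maps $B_w$ linearly into $\operatorname{conv}H_\Gamma$, and preserves the total duration of each chain. Hence $A_{B_w}\le A'$. Averaging along each chain maps $H_\Gamma$ into $B_w$, and again preserves these durations. Hence $V'\le V_{B_w}$. Theorem 1(b) now gives the bound.

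For real $w$ and $\varepsilon>0$, choose a rational $w'$ with $w/(1+\varepsilon)\le w'\le w$. Then $B_w\subset B_{w'}\subset(1+\varepsilon)B_w$. Since $d\ge0$,

$$A_{B_w}\le A_{B_{w'}}\le(1+c_\infty)V_{B_{w'}}\le(1+c_\infty)(1+\varepsilon)V_{B_w}.$$

Let $\varepsilon\to0$. Optimality of the constant follows from Theorem 1(c) and $c_\Gamma\to c_\infty$. ∎

### 6.2 Scaled balls of symmetric norms

Minoux considers two kinds of scaled balls, the box and the Hamming ball. We show that, up to constant factors, these are the only symmetric choices for which the ratio is bounded.

Fix a norm on finitely supported sequences which is invariant under permutations and sign changes, with $\|e_1\|=1$. For a network with $n$ tasks take $B=\{u\in\mathbb R_+^n:\|u\|\le1\}$. Let $\sigma(k)$ be the norm of a vector of $k$ ones, and put

$$\kappa=\sup_k k/\sigma(k),\qquad \Gamma=\lceil\kappa\rceil,\qquad S=\sup_{k\le\Gamma}\sigma(k).$$

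These quantities may be infinite, and $H_\infty$ stands for $\{0,1\}^n$. Let $\rho$ be the supremum of $A_B/V_B$ over networks of all sizes and all data with $V_B>0$.

**Proposition 6:** We have $S/2\le\rho\le(1+c_\infty)S$. If $S$ is finite, then $B\subset\operatorname{conv}H_\Gamma\subset S\cdot B$ in every dimension.

**Proof:** The norm is monotone on nonnegative vectors, so $u_i\le\|u\|$. Averaging over the permutations of $k$ coordinates gives

$$\|u\|\ge\frac{\sigma(k)}k\,(u_1+\dots+u_k)\qquad(u\ge0). \tag{11}$$

It follows that $k/\sigma(k)$ is nondecreasing with limit $\kappa$, and that $B\subset\operatorname{conv}H_\Gamma$. Every point of $H_\Gamma$ has norm at most $S$, which gives the second inclusion. By Theorem 1(b), applied with budget $n$ if $\Gamma=\infty$,

$$A_B\le A_{H_\Gamma}\le(1+c_\infty)V_{H_\Gamma}\le(1+c_\infty)S\,V_B .$$

For the lower bound, fix an integer $k$ with $1\le k\le\Gamma$, so that $k-1<\kappa$. Put $k$ bundles of $M$ tasks in series. By (11), $V_B\le k/\sigma(k)$.

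For a task $j$ of a bundle, let $u^j$ equal $1/2$ on $j$, $1/(2M)$ on all tasks of the other bundles, and $0$ elsewhere. Then

$$\|u^j\|\le\frac12+\frac{\sigma((k-1)M)}{2M}.$$

As $M\to\infty$, the right-hand side tends to $\frac12+\frac{k-1}{2\kappa}<1$. So $u^j\in B$ for large $M$.

Over any one bundle, the average of the $u^j$ is the same point $\bar u\in B$, equal to $1/(2M)$ on all bundle tasks. A feasible affine rule allows at least $1/2$ for the bundle of $j$ in scenario $u^j$. It therefore allows at least $1/2$ for every bundle in scenario $\bar u$. Hence $A_B\ge k/2$ and $\rho\ge\sigma(k)/2$. ∎

Thus, if $\rho$ is finite, $B$ is within a factor $2\rho$ of a convexified Hamming ball or of a box. Conversely, any such approximation with a factor independent of $n$ makes $\rho$ finite, by the same use of Theorem 1(b).

In particular, $\rho=\infty$ for the $L_p$ balls with $1<p<\infty$. For the Euclidean ball one may take $M=k$ above, which gives a ratio at least $\sqrt k/2$ with $k^2+k+1$ tasks.

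## 7 Conclusions

For circuitless PERT networks with at most $\Gamma$ late tasks, passing from the two-stage model to its affine, rowwise version multiplies the guaranteed completion date by at most $1+c_\Gamma<1.464$. This bound is attained for every $\Gamma$. In the worst case, general affine rules do no better than rules which count late predecessors.

A constant bound persists for a single weighted budget, but not for ellipsoids or in the presence of maximal time lags. The networks of Section 5 are not series-parallel, and we leave open the exact constant for series-parallel networks.
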